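# A SHORT PROOF OF THE D-RIP BOUND FOR SIGNAL RECOVERY WITH TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a real tight frame with $DD^*=I$, and let the measurement matrix $A$ satisfy the restricted isometry property adapted to $D$ with $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$. A theorem of Wu and Li ['The restricted isometry property for signal recovery with coherent tight frames', *Bull. Aust. Math. Soc.* **92** (2015), 496–507] then bounds the error of $l_1$-analysis in terms of the noise level and the best $k$-term approximation error of the frame coefficients. We give a short, self-contained proof of this theorem, for every $t>1$ and with the same constants. A norm bound for one principal submatrix of $D^*(I-A^*A)D$ takes the place of the convex sparse decomposition, the averaging identity and the tuned parameters in the usual argument.

2010 *Mathematics subject classification*: primary 94A12.

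*Keywords and phrases*: compressed sensing, $l_1$-analysis, D-restricted isometry property, tight frames.

## 1. Introduction

The basic problem of compressed sensing is to estimate a signal $f\in\mathbb R^n$ from data

$$y=Af+z,\qquad \|z\|_2\le\epsilon,$$

where the matrix $A\in\mathbb R^{m\times n}$ and the noise level $\epsilon\ge0$ are known, and $m$ is typically much smaller than $n$. If $f$ is close to a $k$-sparse vector, meaning one with at most $k$ nonzero entries, this can be done by $l_1$-minimisation, provided that the restricted isometry constants of $A$ [6] are small enough. Candès [4] showed that $\delta_{2k}<\sqrt2-1$ suffices. Cai and Zhang [3] obtained the condition $\delta_{tk}<\sqrt{(t-1)/t}$ and proved that, for $t\ge4/3$, no larger constant works for all $k$. Related results cover general cones [11] and the LASSO [15].

Many signals become sparse only when analysed in a redundant system. Throughout, a *tight frame* is a matrix $D\in\mathbb R^{n\times d}$ with $DD^*=I$, where $D^*$ is the transpose. Thus $\|D^*h\|_2=\|h\|_2$ for $h\in\mathbb R^n$ and $\|Dv\|_2\le\|v\|_2$ for $v\in\mathbb R^d$. For signals with $D^*f$ nearly sparse, Candès *et al.* [5] studied the $l_1$-analysis estimate

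$$\hat f\in\operatorname*{argmin}_{\tilde f\in\mathbb R^n}\|D^*\tilde f\|_1\quad\text{subject to }\|A\tilde f-y\|_2\le\epsilon \tag{1.1}$$

under the following hypothesis.

**Definition 1.1 (D-RIP).** For a positive integer $s$, the matrix $A$ has the D-RIP with constant $\delta_s\ge0$ if every $s$-sparse $v\in\mathbb R^d$ satisfies

$$\bigl|\,\|ADv\|_2^2-\|Dv\|_2^2\,\bigr|\le\delta_s\|Dv\|_2^2 .$$

A noninteger order is rounded up, so that $\delta_{tk}$ means $\delta_{\lceil tk\rceil}$.

Stability of (1.1) was proved for $\delta_{2k}<0.08$ in [5], for $\delta_{2k}<0.4931$ by Li and Lin [10], for $\delta_{2k}<2/3$ in the revised version of Baker's note [1], and for $\delta_{2k}<1/\sqrt2$ by Zhang and Li [14]. Wu and Li [12, Theorem 3.1] gave an explicit error bound under the condition $\delta_{tk}<\sqrt{(t-1)/t}$ with $t>1$. See also Chen and Li [7] for a high-order condition, and Huang *et al.* [9] for the range $t<4/3$.

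The shortest earlier route to the theorem of Wu and Li that we know is the method of [3], which [12] follows. An induction expresses the small coefficients of the error as a convex combination of sparse vectors [3, 13]. These vectors are inserted into an averaging identity with two free parameters, the upper and lower isometry bounds are applied term by term, and the parameters are then tuned. For a redundant frame, one also adjoins an orthogonal complement of $D$, as in [9, Section 2]; see Remark 3.2(c).

Our purpose is to prove the same theorem without these steps. We apply the symmetric matrix

$$M=D^*(I-A^*A)D$$

to the large coefficients of the error. The resulting vector selects a single set of at most $\lceil tk\rceil$ indices, and the Cauchy–Schwarz inequality on that set produces the threshold $\sqrt{(t-1)/t}$ directly. From [3] we keep the rule for deciding which coefficients are large. The sources of the other ingredients are listed in Remark 3.2(b).

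Section 2 contains two elementary lemmas. Section 3 states and proves the theorem.

Our notation is as follows. For $v\in\mathbb R^d$ and $S\subset\{1,\dots,d\}$, the vector $v_S$ agrees with $v$ on $S$ and vanishes on the complement $S^c$. The integer $k$ satisfies $1\le k\le d$. We write $v_{[k]}$ for $v_S$ when $S$ indexes $k$ entries of $v$ of largest magnitude, with ties broken arbitrarily.

## 2. Some useful lemmas

The first lemma reads the D-RIP as a bound on an operator norm.

**Lemma 2.1.** *Let $D$ be a tight frame and let $A$ have the D-RIP with constant $\delta_s$. If $a\in\mathbb R^d$ is supported in a set $U$ with $|U|\le s$, then*

$$\|(Ma)_U\|_2\le\delta_s\|a\|_2 .$$

*Proof.* For every $v$ supported in $U$,

$$|\langle Mv,v\rangle|=\bigl|\,\|Dv\|_2^2-\|ADv\|_2^2\,\bigr|\le\delta_s\|Dv\|_2^2\le\delta_s\|v\|_2^2 .$$

The principal submatrix of $M$ indexed by $U$ is symmetric, so its operator norm is at most $\delta_s$. □

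The second lemma bounds an inner product with a vector of small entries by using only a few coordinates of the other factor.

**Lemma 2.2.** *Let $w,g\in\mathbb R^d$ and $J\subset\{1,\dots,d\}$. Suppose that $\|w_J\|_\infty\le\theta$ and $\|w_J\|_1\le r\theta$, where $r\ge0$ is an integer. Then some $R\subset J$ with $|R|\le r$ satisfies*

$$\langle w_J,g\rangle\le\theta\|g_R\|_1\le\theta\sqrt r\,\|g_R\|_2 .$$

*Proof.* If $|J|\le r$, take $R=J$. Otherwise, let $R$ consist of $r$ indices in $J$ at which $|g_i|$ is largest, and put $\gamma=\max_{i\in J\setminus R}|g_i|$. Since $|g_i|\ge\gamma$ on $R$,

$$\langle w_J,g\rangle\le\gamma\|w_J\|_1+\sum_{i\in R}|w_i|(|g_i|-\gamma)\le\gamma r\theta+\theta(\|g_R\|_1-r\gamma)=\theta\|g_R\|_1 .$$

The second inequality of the lemma is the Cauchy–Schwarz inequality. □

## 3. Main results

We now prove the theorem of Wu and Li, with their constants.

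**Theorem 3.1** [12, Theorem 3.1]**.** *Let $D\in\mathbb R^{n\times d}$ be a tight frame, let $t>1$, and suppose that $A$ has the D-RIP with $\delta=\delta_{tk}<\rho$, where $\rho=\sqrt{(t-1)/t}$. If $y=Af+z$ with $\|z\|_2\le\epsilon$, then every solution $\hat f$ of (1.1) satisfies*

$$\|\hat f-f\|_2\le\sqrt2\,C_1\epsilon+\frac{2(\sqrt2\,C_2+1)}{\sqrt k}\,\|D^*f-(D^*f)_{[k]}\|_1, \tag{3.1}$$

*where*

$$C_1=\frac{2\sqrt{t(t-1)(1+\delta)}}{t(\rho-\delta)},\qquad C_2=\frac{2\delta+\sqrt{2t(\rho-\delta)\delta}}{2t(\rho-\delta)} .$$

*Proof.* Write

$$s=\lceil tk\rceil,\qquad h=\hat f-f,\qquad w=D^*h,\qquad v=D^*f,\qquad P=\frac{2\|v-v_{[k]}\|_1}{\sqrt k}.$$

Both $f$ and $\hat f$ are feasible in (1.1), so $\|Ah\|_2\le2\epsilon$. Let $\Omega$ and $T$ index the $k$ largest entries in magnitude of $v$ and $w$, respectively. By the minimality of $\hat f$,

$$\|v\|_1\ge\|v+w\|_1\ge\|v_\Omega\|_1-\|w_\Omega\|_1+\|w_{\Omega^c}\|_1-\|v_{\Omega^c}\|_1 .$$

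Consequently,

$$\|w_{T^c}\|_1\le\|w_{\Omega^c}\|_1\le\|w_\Omega\|_1+\sqrt k\,P\le\sqrt k\,(\|w_T\|_2+P). \tag{3.2}$$

We first single out the large entries of $w$. Put

$$\theta=\frac{\|w_{T^c}\|_1}{s-k},\qquad S=T\cup\{i:|w_i|>\theta\},\qquad r=s-|S|,\qquad x=\|w_S\|_2 .$$

Then

$$\|w_{S^c}\|_\infty\le\theta,\qquad \|w_{S^c}\|_1\le(s-k)\theta-(|S|-k)\theta=r\theta. \tag{3.3}$$

This forces $r\ge0$ when $\theta>0$. When $\theta=0$, we have $S=T$ and $r=s-k>0$. Moreover, $r\le s-k$ and $s-k\ge(t-1)k$, so (3.2) gives

$$r\theta^2\le\frac{\|w_{T^c}\|_1^2}{s-k}\le\frac{(x+P)^2}{t-1}. \tag{3.4}$$

Now let $g=Mw_S$. We bound $\langle w,g\rangle$ from both sides. Since $Dw=h$ and $\langle h,Dw_S\rangle=\langle w,w_S\rangle=x^2$, and since $w_S$ is $s$-sparse,

$$\langle w,g\rangle=x^2-\langle Ah,ADw_S\rangle\ge x^2-2\epsilon\sqrt{1+\delta}\,x. \tag{3.5}$$

By (3.3), Lemma 2.2 applies with $J=S^c$ and provides a set $R\subset S^c$ with $|S\cup R|\le s$. The Cauchy–Schwarz inequality, followed by (3.4) and Lemma 2.1 with $U=S\cup R$, yields

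$$
\begin{aligned}
\langle w,g\rangle&\le x\|g_S\|_2+\theta\sqrt r\,\|g_R\|_2\\
&\le\sqrt{x^2+r\theta^2}\;\|g_{S\cup R}\|_2\le\delta x\sqrt{x^2+\frac{(x+P)^2}{t-1}} .
\end{aligned}\tag{3.6}
$$

It remains to solve for $x$. Combine (3.5) and (3.6), multiply by $\rho$, and use $x\sqrt{x^2+b}\le x^2+b/2$ for $b\ge0$ to get

$$\rho x^2-2\epsilon\rho\sqrt{1+\delta}\,x\le\delta x\sqrt{x^2+\frac{2xP+P^2}{t}}\le\delta x^2+\frac\delta t\Bigl(xP+\frac{P^2}{2}\Bigr).$$

Note that $C_1=2\rho\sqrt{1+\delta}/(\rho-\delta)$ and $C_2=\kappa+\sqrt{\kappa/2}$, where $\kappa=\delta/(t(\rho-\delta))$. The last display therefore gives

$$x^2\le(C_1\epsilon+\kappa P)x+\frac{\kappa P^2}{2}.$$

For $b,c\ge0$, the inequality $x^2\le bx+c$ implies $x\le b+\sqrt c$. Hence

$$x\le C_1\epsilon+C_2P. \tag{3.7}$$

Finally, $\|w_{T^c}\|_\infty\le\|w_T\|_2/\sqrt k\le x/\sqrt k$. Together with (3.2), this shows that

$$\|h\|_2^2=\|w\|_2^2\le\|w_T\|_2^2+\|w_{T^c}\|_\infty\|w_{T^c}\|_1\le2x^2+xP\le(\sqrt2\,x+P)^2. \tag{3.8}$$

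Inserting (3.7) gives $\|h\|_2\le\sqrt2\,C_1\epsilon+(\sqrt2\,C_2+1)P$, which is (3.1). □

**Remark 3.2.**

(a) If $\epsilon=0$ and $D^*f$ is $k$-sparse, then (3.5) and (3.6) reduce to
$$x^2=\langle w,g\rangle\le\delta\sqrt{\frac{t}{t-1}}\;x^2 .$$
This line explains the threshold: $\delta<\sqrt{(t-1)/t}$ forces $x=0$, and so $\hat f=f$. The sharpness of the threshold for $D=I$ and $t\ge4/3$ is a separate result [3, Theorem 2.2], which is not part of Theorem 3.1.

(b) The individual ingredients have precedents. Inequality (3.2) is the standard cone constraint (see [1, 5]). The choice of $S$ is adapted from Cai and Zhang [3], whose argument ends with the same quadratic inequality for $x$. Pairing $Ah$ with the image of the leading coefficients is a device used in [4] and, for frames, in [1]. For $D=I$, Lemma 2.1 is the usual operator-norm description of the restricted isometry constant [8, Ch. 6]. Lemma 2.2 is the classical duality inequality for the sum of the $r$ largest magnitudes (see [2, Ch. IV]), and is the dual counterpart of the decomposition in [3, 13]. The simplification lies in (3.6). Only the one functional $\langle\,\cdot\,,Mw_S\rangle$ has to be controlled, so no decomposition needs to be constructed. Its parts on $S$ and $R$ are bounded together, so there is no parameter to tune.

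(c) Two steps in [12] need further justification when $D$ is redundant. Inequality (3.3) there omits cross terms $\langle Da,Du\rangle$, which need not vanish when $a$ and $u$ have disjoint supports. The passage to (3.5) there applies $\|Dv\|_2\le\|v\|_2$ to terms with a negative coefficient. Both steps can be repaired by running the argument of [3] with the enlarged matrix
$$B=\begin{pmatrix}AD\\ I-D^*D\end{pmatrix},$$
which has the ordinary restricted isometry property (compare [9, (2.1)]). Our matrix $M$ equals $I-B^*B$, but the proof above uses neither $B$ nor the two steps in question.

(d) The estimate of $\|w_{T^c}\|_2$ used in (3.8) also appears in [9], and it removes the need for [12, Lemma 2.4]. As in [9], one may finish with $2x^2+xP\le(\sqrt2\,x+P/(2\sqrt2))^2$. Under the hypotheses of Theorem 3.1, the factor $\sqrt2\,C_2+1$ in (3.1) can therefore be lowered to $\sqrt2\,C_2+1/(2\sqrt2)$.
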